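# The Price of Time Consistency in Multistage Preference Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multistage decision problems in which the reward of each stage is judged by its worst-case expected utility over a state-independent ambiguity set or, more generally, by any Lipschitz functional of its distribution. Such problems are time inconsistent, and the usual remedy is to solve a time consistent surrogate. We determine how much the best possible surrogate loses. Over $T$ stages with finite decision sets, the minimax loss equals the sum of the stagewise distances to expected utility, up to $o(T)$. The lower bound holds for every time consistent rule, including randomized and discontinuous ones, and it persists when the rule carries $o(T)$ bits of memory. For preference robust optimization, the nested model of Liu, Chen and Xu attains the bound, and so does ordinary expected utility with a single well-chosen function. The loss per stage is at most $1/e$, which is sharp, and is of order $r^{2/3}$ for a Kantorovich ball of radius $r$ around a smooth, strictly concave utility. Finally, for risk averse decision makers, $\Theta(T/\sqrt{\varepsilon})$ bits of memory are necessary and sufficient in the worst case to reduce the loss to $\varepsilon T$.

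**Key words:** preference robust optimization, state-independent utility, time consistency, expected utility, state augmentation, Kantorovich ball

## 1. Introduction

A multistage plan is useful only if the decision maker (DM) keeps to it when she reconsiders the problem at a later date. Expected utility has this property, and most other criteria do not.

The difficulty arises as soon as the utility function is ambiguous. In preference robust optimization (PRO), a reward is judged by its worst expected utility over a set of plausible utility functions, see Armbruster and Delage [1]. Liu, Chen and Xu [14] bring this approach to multistage problems. They show that the model is time consistent if the worst-case utility is chosen anew at each node, and that it can be time inconsistent if one function must serve all nodes of a stage. A DM whose taste is unknown, but does not change with the state, faces the second model. She may ask what she loses by solving the first model instead, and whether some other time consistent model would lose less.

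Much of the literature treats time consistency as an exact property. Hammond [8] derives expected utility from continuous consequentialist behaviour in decision trees. Kupper and Schachermayer [13] prove a rigidity theorem for law invariant dynamic risk measures, which Beiglböck et al. [2] extend. For ambiguous beliefs, the corresponding structure is rectangularity, see Epstein and Schneider [6] and Grand-Clément et al. [7]. Carpentier et al. [4] and Haskell [9] obtain recursive formulations by enlarging the state.

The closest quantitative work is that of Iancu et al. [11]. They ask how tightly a coherent risk measure can be bracketed by nested ones, and show that the rectangular hull gives the tightest coherent upper bound. Chambers and Echenique [5] show that approximate versions of the independence axiom imply closeness to expected utility, with constants that depend on the number of prizes. Yanç [20] studies the welfare loss of a sophisticated DM who rebuilds her set of priors. These results concern a given class of evaluators or a given protocol. We know of no earlier result that determines the loss of the best time consistent rule.

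The paper makes three contributions.

First, we show that the price of time consistency is the distance to expected utility (Theorem 1). This holds for every sum of Lipschitz functionals of the stagewise reward distributions. Over a long horizon, no time consistent rule improves on the worst-case guarantee of plain expected utility, even with a sublinear amount of memory.

Second, we compute the price for PRO (Theorem 2, Propositions 1 and 2). The nested model of [14] is asymptotically minimax optimal, but one fixed utility function per stage does equally well.

Third, we find the order of the memory that removes the loss (Theorem 3). It is linear in the horizon.

Section 2 sets up the models. Section 3 states the main theorem, Section 4 applies it to PRO, and Section 5 treats memory. Section 6 discusses the scope of the results. The proofs are in the Electronic Companion.

## 2. Multistage models

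Let $\mathcal P$ be the set of finitely supported distributions on $[0,1]$, and let $\delta_z$ be the unit mass at $z$. We write $Pu=\int u\,dP$. The Kantorovich distance is
$$
d_K(P,Q)=\sup\{Pf-Qf: f\text{ is 1-Lipschitz}\}=\int_0^1\big|P[0,z]-Q[0,z]\big|\,dz .
$$

### 2.1. Models

A *problem* consists of a finitely supported random process $\xi_1,\dots,\xi_T$, nonempty finite feasible sets $\mathscr X_t(x_{[t-1]},\xi_{[t-1]})$ in Euclidean spaces, and rewards $Z_t=h_t(x_t,\xi_t)\in[0,1]$. The subscript $[t]$ denotes the history up to stage $t$. The decision $x_t$ is taken before $\xi_t$ is observed.

A policy $\pi$ may be randomized and history dependent. Let $\nu_t^\pi$ be the distribution of $Z_t$ under $\pi$. The DM has stage criteria $F_t:\mathcal P\to\mathbb R$ and would like to attain
$$
V^*=\max_\pi J(\pi),\qquad J(\pi)=\sum_{t=1}^T F_t(\nu_t^\pi). \tag{1}
$$

**Assumption 1.** There is $L>0$ such that $|F_t(P)-F_t(Q)|\le L\,d_K(P,Q)$ for all $t$, $P$ and $Q$.

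This assumption is in force throughout. The maximum in (1) exists because the attainable vectors $(\nu_t^\pi)_t$ form a polytope.

Our leading case is
$$
F_t(P)=\min_{u\in U_t}Pu, \tag{2}
$$
where $U_t$ is a nonempty closed convex set of nondecreasing $L$-Lipschitz functions with $u(0)=0$ and $u(1)=1$. Passing to the closed convex hull of a set does not change $F_t$. With (2), problem (1) is the state-independent model (MS-PRO-SID) of [14]. Its time consistent counterpart in [14] is the *nested model*
$$
V_t(x_{[t-1]},\xi_{[t-1]})=\max_{x_t\in\mathscr X_t}\ \min_{u\in U_t}\ \mathbb E\big[u(Z_t)+V_{t+1}(x_{[t]},\xi_{[t]})\,\big|\,\xi_{[t-1]}\big],\qquad V_{T+1}=0. \tag{3}
$$

### 2.2. Time consistency

The *subproblem* $\sigma_t$ after a history $(x_{[t-1]},\xi_{[t-1]})$ is the finite labelled tree of all its continuations, with their feasible decisions, conditional probabilities and rewards. In particular, $\sigma_1$ is the whole problem.

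**Definition 1 (Planner).** Let $b\ge0$ be an integer. A *planner with $b$ bits of memory* has $2^b$ memory states, an initial state $m_1$, and a rule that is fixed before the problem is given. At stage $t$ the rule receives
$$
(\sigma_t,\ \xi_{[t-1]},\ Z_{[t-1]},\ m_t).
$$
Using fresh randomness, it draws a feasible decision $x_t$ together with an update map $\xi_t\mapsto m_{t+1}$. A planner with $b=0$ is called *time consistent*.

A time consistent planner reproduces its own plan when it is restarted at any node, because it ignores the branches that can no longer occur. This is the requirement of Hammond [8] and Shapiro [17]. Given a tie-breaking rule, the class contains:

- every nested model, including those whose ambiguity sets depend on $\xi_{[t-1]}$;
- the rolling horizon use of any model of the remaining stages;
- the consistent planning of Strotz [18].

A planner need not maximize anything, and it may be discontinuous or uncomputable. Memory represents commitment or state augmentation. For example, it can hold a multiplier or a promised utility computed from the whole problem.

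On each problem a planner induces a policy $\pi$, and its *loss* is $V^*-J(\pi)$. For given $F_1,\dots,F_T$, define
$$
\Pi_b=\inf_{\text{planners with }b\text{ bits}}\ \ \sup_{\text{problems}}\ \big(V^*-J(\pi)\big).
$$
We call $\Pi_0$ the *price of time consistency*.

## 3. Price of time consistency

### 3.1. Distance to expected utility

**Definition 2.** The *distance of $F$ to expected utility* is
$$
\Delta(F)=\inf_{u:[0,1]\to\mathbb R}\ \sup_{P,Q\in\mathcal P}\big\{F(P)-F(Q)-(Pu-Qu)\big\}. \tag{4}
$$

Equivalently, $\Delta(F)=2\inf_u\sup_P|F(P)-Pu|$. Taking $u=0$ shows that $0\le\Delta(F_t)\le L$. The next lemma is a standard separation argument.

**Lemma 1.** *Let $F$ be Lipschitz. Then the infimum in (4) is attained, and*
$$
\Delta(F)=\sup\Big\{\sum_i\alpha_i\big(F(P_i)-F(Q_i)\big):\ \sum_i\alpha_iP_i=\sum_i\alpha_iQ_i\Big\}, \tag{5}
$$
*where $\alpha$ ranges over finite probability vectors and $P_i,Q_i\in\mathcal P$.*

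We can now state the main result.

**Theorem 1 (Price of time consistency).** *For all $T\ge2$ and $b\ge0$,*
$$
\sum_{t=1}^T\Delta(F_t)-28\,LT\Big(\frac{b+\ln T}{T}\Big)^{1/6}\ \le\ \Pi_b\ \le\ \sum_{t=1}^T\Delta(F_t).
$$
*The upper bound is guaranteed by the time consistent planner that maximizes $\mathbb E\sum_tu_t(Z_t)$, where $u_t$ attains (4) for $F_t$.*

**Corollary 1.** *If $F_t=F$ for all $t$ and $b=o(T)$, then $\Pi_b/T\to\Delta(F)$. In particular, sublinear memory and sublinear loss are compatible if and only if $F$ is an expected utility functional.*

The lower bound compares the planner with a deterministic policy, so it does not depend on allowing randomization in (1).

**Example 1.** Suppose that $F(\delta_z)=z$ and that $F(P)$ never exceeds the mean of $P$. Take $u(z)=z$ in (4), and split a distribution into its atoms in (5). This gives $\Delta(F)=\sup_P\{\text{mean}(P)-F(P)\}$.

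For the average of the lowest $\alpha$-fraction of outcomes (average value-at-risk), the price per stage is therefore $1-\alpha$. For the mean minus $\lambda$ times the variance, it is $\lambda/4$. For sums of such criteria, the risk neutral planner is asymptotically minimax optimal among all time consistent planners.

### 3.2. Construction of hard problems

The lower bound rests on a lemma about deterministic decision trees. Given two independent random reward streams, any planner can be led close to the second, while a stream close to the first remains available.

Write $T=1+k+d$. On $\mathbb R^d$ we use the normalized inner product $\langle y,y'\rangle=d^{-1}\sum_iy_iy_i'$ and its norm. For $g\neq0$ put $\hat g=g/\|g\|$.

Fix functions $q_1,\dots,q_d:\mathbb R\to[0,1]$. Given a finite set $G\subset\mathbb R^d\setminus\{0\}$ and nonempty menus $A_j(g)\subset G$, define subproblems without noise as follows.

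- The subproblem $\tau_0(g)$ starts at stage $k+2$. It offers no choice and pays $q_i(\hat g_i)$ at stage $k+1+i$.
- For $1\le j\le k$, the subproblem $\tau_j(g)$ starts at stage $k+2-j$. The DM chooses $g'\in A_j(g)$, receives $0$, and moves to $\tau_{j-1}(g')$.

A path that reaches $\tau_0(g)$ has *endpoint* $\hat g$.

**Lemma 2.** *Let $k\ge2$ and $d\ge 8k^2(b+3\ln k+2)$. Fix a planner with $b$ bits and a value of $\xi_1$, and let $Z_1=0$. There exist $G$, menus $A_j$ and a Borel map $y\mapsto[y]\in G$ such that, for independent standard Gaussian vectors $Y,Y'\in\mathbb R^d$,*
$$
\mathbb E\,\min\big\{\|\hat g-Y\|^2:\ \hat g\text{ is an endpoint of }\tau_k([Y'])\big\}\le\frac{20}{k}, \tag{6}
$$
$$
\mathbb E\,\max_m\ \mathbb E_m\|\hat g-Y'\|^2\le\frac{20}{k}. \tag{7}
$$
*Here $\mathbb E_m$ averages over the endpoint $\hat g$ that the planner reaches from $\tau_k([Y'])$ with memory state $m$.*

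The proof joins $Y$ to $Y'$ by $k$ rotations through the angle $\pi/(2k)$. A committed DM can follow all of them. A planner at a node cannot tell from which direction it arrived. Its correlation with the starting point therefore decays by only about $\cos(\pi/2k)$ per step, and $\cos^k(\pi/2k)\to1$.

The rotation is the Maurey–Pisier interpolation [16], and the same arithmetic underlies the quantum Zeno effect. Manipulating a choice through the order of the menus is a theme of McKelvey [15] and of Kalai and Megiddo [12].

## 4. Robust models

In this section $F_t$ is given by (2). We write $\Delta_t=\Delta(F_t)$ and denote the lower envelope of $U_t$ by $\underline u_t(z)=\min_{u\in U_t}u(z)$.

### 4.1. Optimal time consistent planners

**Theorem 2.** *The following assertions hold.*

*(i) We have*
$$
\Delta_t=\sup_{P\in\mathcal P}\{F_t(P)-P\underline u_t\}=\min_{u\in U_t}\|u-\underline u_t\|_\infty .
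$$
*Let $\bar u_t$ attain this minimum.*

*(ii) The planner defined by the nested model (3) loses at most $\sum_t\Delta_t$ on every problem. So do the planners that maximize $\mathbb E\sum_t\underline u_t(Z_t)$ and $\mathbb E\sum_t\bar u_t(Z_t)$.*

*(iii) For all $T\ge2$ and $b\ge0$,*
$$
\Pi_b\ \ge\ \frac14\Big[\sum_{t=2}^T\Delta_t-\Big(2b\sum_{t=2}^T\Delta_t^2\Big)^{1/2}\Big].
$$
*This remains true if only $m_2$ is limited to $b$ bits and later memory is unlimited.*

By Theorem 1, all three planners in (ii) are minimax optimal up to $o(T)$. Part (iii) covers short horizons. It shows that a planner who ignores unrealized branches pays a quarter of the price from stage 2 onward, even if it remembers all its own decisions.

### 4.2. Specific ambiguity sets

We drop the stage index.

**Proposition 1.** *Every ambiguity set satisfies $\Delta\le1/e$. The supremum of $\Delta$ over all $L$ and all sets of concave utility functions equals $1/e$.*

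The calculation behind this bound parallels the additive prophet inequality of Hill and Kertz [10].

For normalized utility functions, the Kantorovich distance used in [14] equals $\int_0^1|u-\tilde u|$. The next result gives the price for the corresponding ball.

**Proposition 2 (Kantorovich ball).** *Let $\tilde u\in C^2[0,1]$ be concave, nondecreasing, normalized and $L$-Lipschitz, with $\kappa=\max(-\tilde u'')>0$. Let $U$ consist of all concave, nondecreasing, normalized, $L$-Lipschitz functions $u$ with $\int_0^1|u-\tilde u|\le r$. Then*
$$
\Delta\le\Big(\frac{9\kappa r^2}{32}\Big)^{1/3},
$$
*and the ratio of the two sides tends to $1$ as $r\downarrow0$.*

For a reward with bounded density, this ambiguity reduces expected utility by only $O(r)$. For small $r$, the price of time consistency is much larger.

**Example 2.** The counterexample in [14] uses $u^1(z)=\min\{3z,(1+z)/2\}$ and $u^2(z)=2z-z^2$. Here $\max(u^1-u^2)=6/25$ and $\max(u^2-u^1)=1/16$. By Theorem 2(i), the long-run price per stage is
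$$
\Delta=\min_{0\le\lambda\le1}\max\Big\{\frac{6\lambda}{25},\frac{1-\lambda}{16}\Big\}=\frac6{121}.
$$

## 5. Planners with memory

Theorem 1 shows that sublinear memory has no first-order effect. Linear memory does, so the condition $b=o(T)$ cannot be weakened to $b=O(T)$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following hold for all $b\ge T\ge2$.*

*(i) We have $\Pi_b\le CLT\,(T/b)$.*

*(ii) In the PRO case with concave utility functions, $\Pi_b\le CLT\,(T/b)^2$.*

*(iii) There is a set $U$ of concave utility functions with $L=2$ such that $\Pi_b\ge cT\,(T/b)^2$ when $U_t=U$ for all $t$.*

The planners in (i) and (ii) draw one utility sequence at stage 1, store it, and then use ordinary dynamic programming. Mixing best responses in this way is familiar from convex Markov decision processes, see Zahavy et al. [21].

The hard problems in (iii) have linear rewards, and the proof also applies when their feasible sets are replaced by their convex hulls. Linear memory is thus needed in multistage linear programs as well.

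## 6. Concluding remarks

We have identified the minimax loss of time consistent planning with the distance to expected utility. For PRO, the nested model has the best first-order guarantee. Improving on it requires an amount of commitment that grows linearly with the horizon.

The guarantees are worst-case ones, and they do not rank the planners of Theorem 2(ii) on a particular problem. The hard problems for Theorem 1 have discrete decisions and a number of states at least exponential in $T$. We have not optimized the error term, which is small only for very long horizons.

Two questions remain open. One is the exact price within the class of convex problems, where Theorem 3(iii) gives only the order. The other is the limit of $\Pi_b/T$ when $b/T$ tends to a positive constant.

---

# Electronic Companion

## EC.1. Proof of Lemma 1

Let $D$ be the right-hand side of (5). For any $u$, the terms $P_iu-Q_iu$ average to zero under the constraint in (5). Hence $D\le\Delta(F)<\infty$.

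On the vector space of finitely supported signed measures of total mass zero, define
$$
p(v)=\inf\Big\{\sum_ia_i\big(D-F(P_i)+F(Q_i)\big):\ a_i\ge0,\ \sum_ia_i(Q_i-P_i)=v\Big\},
$$
where the sums are finite. The Jordan decomposition gives $p(v)<\infty$, and the definition of $D$ gives $p(0)=0$. Concatenating representations of $v$ and $-v$ then gives $p(v)>-\infty$. Thus $p$ is a finite sublinear functional.

By the Hahn–Banach theorem there is a linear functional $\Lambda\le p$. Put $u(z)=\Lambda(\delta_z-\delta_0)$. For all $P,Q\in\mathcal P$,
$$
Qu-Pu=\Lambda(Q-P)\le D-F(P)+F(Q).
$$
For this $u$ the supremum in (4) is at most $D$. $\square$

## EC.2. Proof of Lemma 2

**Step 1. The menus.** Choose a finite set $G\subset\mathbb R^d\setminus\{0\}$ such that every $y$ with $\|y\|\le2$ lies within $k^{-2}$ of $G$. Let $[y]$ be a nearest point of $G$, with ties broken in a fixed order. Put
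$$
c_j=1-\frac2k-\frac{5j}{k^2},\qquad 0\le j\le k .
$$

Suppose that the subproblems $\tau_j(g)$ have been defined. Let $\mu_j(g,m)$ be the expected endpoint when the planner starts from $\tau_j(g)$ with memory state $m$. This is well defined, because the past observations and rewards are fixed and the planner has no other input. In particular, $\mu_0(g,m)=\hat g$. Define
$$
S_j(y,g)=\min_m\langle y,\mu_j(g,m)\rangle .
$$
As a function of $y$, this is superadditive and positively homogeneous. It is also 1-Lipschitz, since $\|\mu_j(g,m)\|\le1$. Set
$$
A_{j+1}(g)=\{g'\in G:\ S_j(g,g')\ge c_{j+1}\}
$$
if this set is nonempty, and $A_{j+1}(g)=\{g\}$ otherwise. This defines $\tau_{j+1}(g)$.

Whatever the planner does, $\mu_{j+1}(g,m)$ is a convex combination of vectors $\mu_j(g',m')$ with $g'\in A_{j+1}(g)$. Therefore
$$
S_j(g,g')\ge c_{j+1}\quad\Longrightarrow\quad g'\in A_{j+1}(g)\ \text{ and }\ S_{j+1}(g,g)\ge c_{j+1}. \tag{EC.1}
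$$

**Step 2. A likely event.** Let $\theta=\pi/(2k)$ and define
$$
Y_j=\cos(j\theta)Y+\sin(j\theta)Y',\qquad W_j=-\sin(j\theta)Y+\cos(j\theta)Y',\qquad g_j=[Y_j].
$$
For each $j$, the vectors $Y_j$ and $W_j$ are independent and standard Gaussian. Moreover $Y_0=Y$, $Y_k=Y'$ and $Y_{j+1}=\cos\theta\,Y_j+\sin\theta\,W_j$.

Let $\mathcal E$ be the event that
$$
\big|\|Y_j\|^2-1\big|\le\frac1k\quad(0\le j\le k),\qquad S_j(W_j,g_j)\ge-\frac1k\quad(0\le j<k).
$$
The chi-square bound [19, Example 2.11] states that $\mathbb P(|\|Y\|^2-1|\ge s)\le2e^{-ds^2/8}$ for $0<s<1$. Given $Y_j$, the variable $\langle W_j,\mu_j(g_j,m)\rangle$ is a centred Gaussian with variance at most $1/d$. A union bound gives
$$
\mathbb P(\mathcal E^c)\le2(k+1)e^{-d/(8k^2)}+k2^be^{-d/(2k^2)}\le4k\,2^be^{-d/(8k^2)}\le k^{-2}.
$$

**Step 3. The rotation is a feasible path.** On $\mathcal E$ we have $\|Y_j-g_j\|\le k^{-2}$ for all $j$. We show by induction that $S_j(g_j,g_j)\ge c_j$.

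First, $S_0(g_0,g_0)=\|g_0\|\ge1-1/k-1/k^2\ge c_0$. If the claim holds for some $j<k$, then
$$
\begin{aligned}
S_j(g_{j+1},g_j)&\ge\cos\theta\,S_j(Y_j,g_j)+\sin\theta\,S_j(W_j,g_j)-k^{-2}\\
&\ge\cos\theta\,(c_j-k^{-2})-\theta/k-k^{-2}\\
&\ge c_j-\Big(\frac{\pi^2}8+\frac\pi2+2\Big)k^{-2}\ \ge\ c_{j+1}.
\end{aligned}
$$
By (EC.1), the claim holds for $j+1$, and $g_j\in A_{j+1}(g_{j+1})$.

Consequently, on $\mathcal E$, the vector $\hat g_0$ is an endpoint of $\tau_k([Y'])$, and
$$
\langle Y,\hat g_0\rangle\ge c_0-k^{-2}\ge1-\frac8k,\qquad S_k(Y',[Y'])\ge c_k-k^{-2}\ge1-\frac8k .
$$

**Step 4. Expectations.** Let $H_1$ be the maximum of $\langle Y,\hat g\rangle$ over the endpoints of $\tau_k([Y'])$, and let $H_2=S_k(Y',[Y'])$. Endpoints have norm one, so the left-hand sides of (6) and (7) equal $2-2\mathbb EH_1$ and $2-2\mathbb EH_2$.

We always have $H_1\ge-\|Y\|$ and $H_2\ge-\|Y'\|$. Step 3 and the Cauchy–Schwarz inequality give, for $i=1,2$,
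$$
\mathbb EH_i\ge1-\frac8k-\mathbb P(\mathcal E^c)-\mathbb P(\mathcal E^c)^{1/2}\ge1-\frac{10}k .
$$
This proves (6) and (7). $\square$

## EC.3. Proof of Theorem 1

**Step 1. The upper bound.** Let $u_t$ attain (4) for $F_t$. Backward induction for $\mathbb E\sum_tu_t(Z_t)$, with lexicographic tie-breaking, is a time consistent planner. Let $\pi$ be its policy. For any policy $\pi^*$,
$$
J(\pi^*)-J(\pi)\le\sum_t\big(\nu_t^{\pi^*}u_t-\nu_t^\pi u_t\big)+\sum_t\Delta(F_t)\le\sum_t\Delta(F_t).
$$

**Step 2. Parameters for the lower bound.** Put $\beta=(b+\ln T)/T$. If $\beta>1/100$, the asserted lower bound is negative and there is nothing to prove. Otherwise let
$$
k=\lfloor(25\beta)^{-1/2}\rfloor\ge2,\qquad d=T-k-1,\qquad\varepsilon=k^{-1/3}.
$$
Then $T\ge25k^2(b+\ln T)$. This implies $\ln T\ge2$ and $k^2\le T$, so $3\ln k+2\le\frac52\ln T$. It follows that $d\ge8k^2(b+3\ln k+2)$, as Lemma 2 requires.

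We also have $k+1\le T\varepsilon$. Since $k\ge\frac23(25\beta)^{-1/2}$, we have $\varepsilon\le2\beta^{1/6}$.

**Step 3. A random problem.** Fix a planner with $b$ bits, and write $F^i=F_{k+1+i}$ for $1\le i\le d$. By Lemma 1 there are random distributions $P_i$ and $Q_i$, each taking finitely many values in $\mathcal P$, such that
$$
\mathbb EP_i=\mathbb EQ_i=:R_i,\qquad\mathbb EF^i(P_i)-\mathbb EF^i(Q_i)\ge\Delta(F^i)-L\varepsilon. \tag{EC.2}
$$
These conditions involve only marginal laws, so we take all $2d$ random distributions to be independent.

Let $q_i$ be a nondecreasing map from $\mathbb R$ to the support of $R_i$ that sends $N(0,1)$ to $R_i$. For $P\ll R_i$, let $P^\uparrow$ be the law on $\mathbb R$ with density $(dP/dR_i)\circ q_i$ with respect to $N(0,1)$. Then $q_i$ sends $P^\uparrow$ to $P$, and $\mathbb EP_i^\uparrow=\mathbb EQ_i^\uparrow=N(0,1)$.

Given all $P_i$ and $Q_i$, draw independently
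$$
Y^\ell_i\sim P_i^\uparrow,\qquad Y'^{\ell}_i\sim Q_i^\uparrow\qquad(1\le i\le d,\ 1\le\ell\le k).
$$
For each fixed $\ell$, the vectors $Y^\ell$ and $Y'^\ell$ are, unconditionally, independent and standard Gaussian.

Consider the following problem. Stage 1 offers no choice and pays $0$, and $\xi_1$ is uniform on $\{1,\dots,k\}$. After $\xi_1=\ell$ comes the subproblem $\tau_k([Y'^\ell])$, built by Lemma 2 for this value of $\xi_1$. Only finitely many problems can arise in this way.

Let $\pi$ be the planner's policy. Let $\pi^*$ be the deterministic policy that, in branch $\ell$, goes to an endpoint nearest to $Y^\ell$. Let $\nu_i$ and $\nu_i^*$ be the distributions of $Z_{k+1+i}$ under $\pi$ and $\pi^*$.

**Step 4. The reward distributions.** Put $\omega_i(y)=q_i(y+4\varepsilon)-q_i(y-4\varepsilon)$. Since $q_i$ is monotone with values in $[0,1]$,
$$
|q_i(a)-q_i(y)|\le\omega_i(y)+\frac{(a-y)^2}{16\varepsilon^2}\qquad(a,y\in\mathbb R).
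$$
Moreover $\int\omega_i\le8\varepsilon$. The standard Gaussian density is less than $1/2$, so the Gaussian mean of $\omega_i$ is at most $4\varepsilon$.

Let $\bar Q_i$ be the empirical distribution of $q_i(Y'^1_i),\dots,q_i(Y'^k_i)$. Couple $\nu_i$ with $\bar Q_i$ through $\xi_1$. The memory state $m_2$ may depend on the whole problem, but (7) takes the maximum over all memory states. Hence
$$
\frac1d\sum_i\mathbb E\,d_K(\nu_i,\bar Q_i)\le4\varepsilon+\frac{20}{16k\varepsilon^2}=\frac{21}4\varepsilon .
$$
Given $Q_i$, the distribution $\bar Q_i$ is the empirical distribution of $k$ independent samples from $Q_i$. The integral formula for $d_K$ gives $\mathbb E\,d_K(\bar Q_i,Q_i)\le1/(2\sqrt k)\le\varepsilon/2$.

The same argument applies to $\pi^*$, with (6) in place of (7). Thus
$$
\sum_i\mathbb E\,d_K(\nu_i,Q_i)\le6d\varepsilon,\qquad\sum_i\mathbb E\,d_K(\nu^*_i,P_i)\le6d\varepsilon. \tag{EC.3}
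$$

**Step 5. The loss.** Both policies receive $0$ in the first $k+1$ stages. By (EC.2), (EC.3), Assumption 1 and the bound $\Delta(F_t)\le L$,
$$
\mathbb E\big[J(\pi^*)-J(\pi)\big]\ge\sum_{i=1}^d\Delta(F^i)-13Ld\varepsilon\ge\sum_{t=1}^T\Delta(F_t)-14LT\varepsilon .
$$
On some realization of the problem the loss is at least this large. Since $\varepsilon\le2\beta^{1/6}$, the theorem follows. $\square$

## EC.4. Proof of Theorem 2

**Part (i).** Let $D=\sup_P\{F_t(P)-P\underline u_t\}$. Since $0\le F_t(P)-P\underline u_t\le D$, formula (4) gives $\Delta_t\le D$. Splitting $P$ into its atoms in (5), and using $F_t(\delta_z)=\underline u_t(z)$, gives $\Delta_t\ge D$.

The set $U_t$ is convex, and it is compact in $C[0,1]$ by the Arzelà–Ascoli theorem. Sion's minimax theorem, applied to the biaffine function $(P,u)\mapsto P(u-\underline u_t)$, gives the second formula.

**Part (ii).** By part (i),
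$$
0\le F_t(P)-P\underline u_t\le\Delta_t,\qquad-\Delta_t\le F_t(P)-P\bar u_t\le0 .
$$
So both $\underline u_t$ and $\bar u_t$ attain (4), and Step 1 of Section EC.3 applies to them.

The policy of the nested model maximizes
$$
N(\pi)=\sum_t\mathbb E\,F_t\big(\text{law of }Z_t\text{ given }x_{[t]},\xi_{[t-1]}\big).
$$
By part (i) and the concavity of $F_t$, every policy satisfies
$$
\sum_t\nu_t^\pi\underline u_t\le N(\pi)\le J(\pi)\le\sum_t\nu_t^\pi\underline u_t+\sum_t\Delta_t .
$$
Hence $0\le J-N\le\sum_t\Delta_t$, and a maximizer of $N$ loses at most $\sum_t\Delta_t$.

**Part (iii).** We use the standard maximal inequality for random signs (Massart's lemma). If the $s_i$ are independent fair signs and $v^1,\dots,v^{2^b}$ are fixed vectors of Euclidean length at most $B$, then
$$
\mathbb E\min_m\sum_is_iv_i^m\ge-B\sqrt{2b}. \tag{EC.4}
$$

Put $a_t=\bar u_t-\underline u_t$, so that $0\le a_t\le\Delta_t$. Fix $\eta>0$ and choose $P_t\in\mathcal P$ with $F_t(P_t)-P_t\underline u_t\ge\Delta_t-\eta$. Then
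$$
P_ta_t\ge\Delta_t-\eta,\qquad P_t\bar u_t-F_t(P_t)\le\eta .
$$

Stage 1 offers no choice and pays $0$, and $\xi_1$ is uniform on $\{1,\dots,n\}$. In branch $\ell$, at each stage $t\ge2$, the DM chooses between:

- a sure reward $z_t^\ell$;
- a $\{0,1\}$-valued lottery with success probability $\frac12(\bar u_t+\underline u_t)(z_t^\ell)$.

Every $u\in U_t$ values the lottery at its success probability.

Generate the data independently over $t$ as follows. Draw a fair sign $s_t$. If $s_t=1$, let $z_t^1=\dots=z_t^n$ be a single draw from $P_t$. If $s_t=-1$, let them be independent draws from $P_t$. For each $\ell$, the vector $z^\ell=(z_t^\ell)_t$ is independent of the signs.

Let $\pi^*$ take the lottery when $s_t=1$ and the sure reward when $s_t=-1$. Let $p_t^\ell$ be the probability that the planner takes the sure reward at stage $t$ of branch $\ell$.

If $s_t=1$, bound the planner's stage value using a function $u\in U_t$ that attains $\underline u_t$ at the common point. The loss at this stage is at least
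$$
\frac1n\sum_\ell\frac{p_t^\ell\,a_t(z_t^\ell)}2 .
$$

If $s_t=-1$, use $\bar u_t$ instead, and let $\bar P_t$ be the empirical distribution of $z_t^1,\dots,z_t^n$. The loss at this stage is at least
$$
\frac1n\sum_\ell\frac{(1-p_t^\ell)\,a_t(z_t^\ell)}2-\big(\bar P_t\bar u_t-F_t(\bar P_t)\big).
$$
Given $s_t=-1$, the subtracted term has mean at most $\eta+L/(2\sqrt n)$.

Combining the two cases, the expected loss is at least
$$
\frac1{4n}\sum_\ell\mathbb E\sum_{t\ge2}a_t(z_t^\ell)\big(1+s_t(2p_t^\ell-1)\big)-T\Big(\eta+\frac L{2\sqrt n}\Big).
$$
The vector $(p_t^\ell)_t$ is a convex combination of $2^b$ vectors, one for each value of $m_2$, and these vectors depend only on $\ell$ and $z^\ell$. Apply (EC.4) conditionally on $z^\ell$, with $B^2=\sum_{t\ge2}\Delta_t^2$. Letting $n\to\infty$ and $\eta\to0$ gives the bound. Only the number of values of $m_2$ was used. $\square$

## EC.5. Proof of Proposition 1

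Let $P\in\mathcal P$ have quantile function $q$, and put $w=1-F(P)$. For $u\in U$ and $0<s<1$, monotonicity gives
$$
1-w\le Pu\le s\,u(q(s))+1-s .
$$
Hence $\underline u(q(s))\ge\max\{0,1-w/s\}$. Integration gives $P\underline u\ge1-w+w\ln w$, with $0\ln0=0$. Therefore $F(P)-P\underline u\le-w\ln w\le1/e$, and Theorem 2(i) gives $\Delta\le1/e$.

For sharpness, let $z_i=n^{i-n-1}$ and $\rho_i(z)=\min\{z/z_i,1\}$ for $1\le i\le n+1$. Let $j=\lceil n/e\rceil$, and let $U$ be the convex hull of the concave functions
$$
u_i=\Big(1-\frac ji\Big)\rho_1+\frac ji\,\rho_{i+1},\qquad j\le i\le n .
$$
Let $P$ be uniform on $z_1,\dots,z_n$. Since $P\rho_1=1$ and $P\rho_{i+1}\ge1-i/n$, we have $F(P)\ge1-j/n$.

For $j\le i\le n$ we have $\underline u(z_i)\le u_i(z_i)\le1-j/i+1/n$. For $i<j$, monotonicity gives $\underline u(z_i)\le1/n$. Thus
$$
\Delta\ge F(P)-P\underline u\ge\frac jn\sum_{i=j+1}^n\frac1i-\frac1n,
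$$
and the right-hand side tends to $1/e$. $\square$

## EC.6. Proof of Proposition 2

A parabolic cap $y\mapsto(a-\kappa y^2/2)_+$ has area $\frac43a\sqrt{2a/\kappa}$. This area equals $r$ exactly when $a=(9\kappa r^2/32)^{1/3}$.

**Upper bound.** Since $\tilde u\in U$, Theorem 2(i) gives $\Delta\le\|\tilde u-\underline u\|_\infty$. Let $u\in U$ and $z\in(0,1)$ satisfy $a=\tilde u(z)-u(z)>0$. Let $\lambda\ge u$ be a supporting line of $u$ at $z$, and put $f=\tilde u-\lambda$.

Then $f(0)\le0$, $f(1)\le0$ and $f(z)=a$. So $f$ has an interior maximizer $z_0$, and
$$
f(y)\ge a-\kappa(y-z_0)^2/2\qquad(0\le y\le1).
$$
By the endpoint inequalities, this cap is supported in $[0,1]$. Since $\tilde u-u\ge f$, its area is at most $r$. Hence $a\le(9\kappa r^2/32)^{1/3}$.

**Lower bound.** Fix $0<\kappa'<\kappa$. Choose a closed interval $I\subset(0,1)$ of positive length, on a neighbourhood of which $-\tilde u''\ge\kappa'$. Put $a=(9\kappa'r^2/32)^{1/3}$.

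For $z\in I$, let $\lambda_z$ be the tangent of $\tilde u$ at $z$, lowered by $a$. For small $r$, uniformly in $z\in I$, concavity shows that $(\tilde u-\lambda_z)_+$ lies below the cap of height $a$ and curvature $\kappa'$ centred at $z$. This cap is supported in $(0,1)$ and has area $r$. Thus $\min\{\tilde u,\lambda_z\}\in U$, and $\underline u\le\tilde u-a$ on $I$.

If $P$ is uniform on $I$, then $Pu\ge P\tilde u-r/|I|$ for all $u\in U$. Approximating $P$ in $d_K$ by members of $\mathcal P$, we obtain $\Delta\ge a-r/|I|$. Let $r\downarrow0$ and then $\kappa'\uparrow\kappa$. $\square$

## EC.7. Proof of Theorem 3

**Parts (i) and (ii).** We use two covering bounds in the uniform norm, valid for an absolute constant $C_0$ and all $\eta>0$.

- The 1-Lipschitz functions on $[0,1]$ that vanish at $0$ have an $\eta$-net of size at most $2^{C_0/\eta}$, obtained by rounding on a grid.
- The concave functions among them have an $\eta$-net of size at most $2^{C_0/\sqrt\eta}$, by Bronshtein [3].

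For (i), let $K_t$ be the set of all $L$-Lipschitz functions that vanish at $0$, and put $\eta=C_0T/b$. For (ii), let $K_t=U_t$ and $\eta=(C_0T/b)^2$. In both cases there is a set $\mathcal N$ of at most $2^b$ function sequences that approximates every member of $K=\prod_tK_t$ within $L\eta$ at each stage.

Given a problem, let $\pi^*$ be optimal for (1). For $w\in\mathcal N$, let $\pi^w$ be the backward induction policy for $\mathbb E\sum_tw_t(Z_t)$. For every $f\in K$, the approximating $w$ satisfies
$$
\sum_t\big(\nu_t^{\pi^*}-\nu_t^{\pi^w}\big)f_t\le2L\eta T .
$$
The set $K$ is convex and compact. By the minimax theorem, one mixture $\pi$ of the policies $\pi^w$ satisfies this inequality for all $f\in K$.

A planner with $b$ bits implements $\pi$. It draws $w$ at stage 1, stores it, and applies backward induction to each later subproblem.

In case (i), the inequality says that $\sum_tL\,d_K(\nu_t^{\pi^*},\nu_t^\pi)\le2L\eta T$. In case (ii), take $f_t$ to attain $F_t(\nu_t^\pi)$. Either way, the loss is at most $2L\eta T$.

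**Part (iii).** Fix $\gamma\in(0,1/2]$ and a smooth function $\varphi$ supported in $(0,1/2)$ such that $|\varphi'|\le1/2$, $|\varphi''|\le1$, and $\varphi(1/4+y)=\gamma y$ for $|y|\le1/8$. Put
$$
n=\Big\lceil\frac{8b}{T-1}\Big\rceil\le\frac{17b}T,\qquad\tilde u(z)=\frac{3z-z^2}2 .
$$
Let $U$ consist of the functions
$$
u_\theta(z)=\tilde u(z)+n^{-2}\sum_{i=1}^n\theta_i\,\varphi(nz-i+1),\qquad\theta\in[-1,1]^n .
$$
These are concave and normalized, with derivatives in $[0,2]$. Define
$$
z_i=\frac{i-3/4}n,\qquad z_i'=\frac{i-1/4}n,\qquad\lambda_i=\frac{\tilde u'(z_i)}{\tilde u'(z_i')}\in[1,3],\qquad\eta=\frac\gamma{20}.
$$

At each stage $t\ge2$, the decision is a vector $x\in[-1,1]^n$. Independent noise selects a uniform index $i$ and then, with equal probabilities, one of the rewards
$$
z_i+\eta x_i/n,\qquad z_i'-\lambda_i\eta x_i/n .
$$
The first-order terms of $\tilde u$ cancel. Given $i$, the expected value of $u_\theta$ is a constant independent of $x$ and $\theta$, plus
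$$
\frac{\gamma\eta\,\theta_ix_i}{2n^2}-\frac{(1+\lambda_i^2)\eta^2x_i^2}{4n^2}.
$$

Stage 1 offers no choice and pays $0$, and $\xi_1$ selects one of two equally likely branches. In the first branch, the decision at stage $t$ is forced to be a given sign vector $s_t\in\{-1,1\}^n$. In the second, the feasible set is $\{-1,1\}^n$. The argument is the same if it is $[-1,1]^n$.

Let $\bar x_t$ be the mean decision in the second branch. Minimizing over $\theta$, and using $|s_{ti}+\bar x_{ti}|=1+s_{ti}\bar x_{ti}$, we obtain
$$
F_t(\nu_t^\pi)=\text{const}-\frac{\gamma\eta}{4n^3}\sum_i(1+s_{ti}\bar x_{ti})-R_t^\pi,\qquad0\le R_t^\pi\le\frac{5\eta^2}{4n^2}.
$$
The policy $x_t=-s_t$ makes the sum vanish.

Now let the $D=n(T-1)\ge8b$ signs be independent and fair. The subproblem of the second branch does not depend on them. So the planner's vector $(\bar x_{ti})$ is a convex combination of $2^b$ fixed points of $[-1,1]^D$. By (EC.4),
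$$
\mathbb E\sum_{t,i}(1+s_{ti}\bar x_{ti})\ge D-\sqrt{2bD}\ge\frac D2 .
$$
The expected loss is therefore at least
$$
\Big(\frac{\gamma\eta}8-\frac{5\eta^2}4\Big)\frac{T-1}{n^2}=\frac{\gamma^2(T-1)}{320\,n^2}\ge cT\Big(\frac Tb\Big)^2 .\qquad\square
$$
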